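# Sharp Conditions on Long Parallel Projection Steps for Equilibrium and Variational Inequality Problems and W-Mappings in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid scheme of Zhou, Cao, and Wang averages $r$ projected steps of $l_m$-inverse strongly monotone mappings and requires each step size to satisfy $\mu_m<2l_m$. We ask which vectors of longer, unequal steps are admissible. For constant weights, damping, and resolvent parameter, and for $\mu_m\ge 2l_m$ (some shorter steps are also allowed), we determine up to its boundary the region in which the scheme converges strongly on every consistent problem. Two conditions describe it. The first bounds the weighted arithmetic mean of the ratios $\mu_m/l_m$ and is needed even without constraints. The second bounds a weighted harmonic mean, does not involve the damping, and excludes false fixed points. For $r\ge2$ neither implies the other. We also obtain the corresponding weak convergence theorem for parallel forward–backward steps.

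## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the nearest point projection. We write $F(S)$ for the fixed point set of $S$. For $\phi:C\times C\to\mathbb R$ and $B:C\to H$, put

$$\mathrm{EP}(\phi)=\{z\in C:\phi(z,u)\ge0\ \ \forall u\in C\},\qquad \mathrm{VI}(C,B)=\{z\in C:\langle Bz,u-z\rangle\ge0\ \ \forall u\in C\}.$$

The mapping $B$ is $l$-inverse strongly monotone if $\langle Bx-By,x-y\rangle\ge l\|Bx-By\|^2$ for all $x,y$. In that case $P_C(I-\mu B)$ is nonexpansive for $0<\mu\le2l$, although its fixed point set equals $\mathrm{VI}(C,B)$ for every $\mu>0$.

Takahashi and Toyoda [1] combined such a step with a nonexpansive mapping $S$ in the iteration

$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C(I-\mu_nB)x_n .$$

Chang, Lee, and Chan [2] added an equilibrium step and the W-mappings $W_n$ of a countable family with weights $\lambda_1,\lambda_2,\dots$. Zhou, Cao, and Wang [3] then handled $r$ variational inequalities in parallel. With constant parameters, and with their mapping $D$ absorbed into $\phi$, their scheme is

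$$\begin{aligned}
&\phi(y_n,u)+\tfrac1s\langle u-y_n,y_n-x_n\rangle\ge0\qquad\forall u\in C,\\
&\rho_n=\sum_{m=1}^r\eta_mP_C(I-\mu_mB_m)y_n,\\
&x_{n+1}=\alpha_n\gamma f(x_n)+\beta x_n+\big((1-\beta)I-\alpha_nA\big)W_n\rho_n .
\end{aligned}\tag{1}$$

They assume $\mu_m<2l_m$ for each $m$ separately, and the same bound appears in recent work on W-mappings [4]. Yet the steps enter (1) only through an average. *How much may one step exceed its bound at the expense of the others?* Put

$$a_m=\frac{\mu_m}{2l_m},\qquad a=\sum_{m=1}^r\eta_ma_m,\qquad a^*=1+\frac{\beta(1-\lambda_1)}{1-\lambda_1+\beta\lambda_1}.\tag{2}$$

The best general results known to us allow a relaxed forward–backward step up to $\mu<4l$; see Latafat and Patrinos [5], Giselsson [6], and Bartz, Dao, and Phan [7]. The calculus of [7] makes the iteration underlying (1) averaged when

$$\max_m a_m<2,\qquad \sum_{m=1}^r\frac{\eta_m}{2-a_m}<a^*.\tag{3}$$

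For a single gradient mapping, Salzo [8] allows longer steps. For a single inverse strongly monotone mapping, Abbas and Attouch [9, Remark 4.3] asked whether the continuous-time method needs any bound on $\mu$.

We show that, when $a\ge1$ and every $a_m\ge1-\beta$, the region of convergence of (1) is, up to its boundary,

$$a<a^*,\qquad \max_m a_m<2,\qquad\sum_{m=1}^r\frac{\eta_m}{2-a_m}<\frac1{\lambda_1}.\tag{4}$$

This improves (3), since $a_m\le1/(2-a_m)$ and $a^*<1/\lambda_1$. If the first inequality is reversed, a linear problem diverges. If the last is reversed and $r\geq2$, a false fixed point can appear, and no damping removes it. We also treat the scheme without its equilibrium step, where one $\mu_m$ may exceed $4l_m$. The boundary of the region and variable parameters are not treated.

The proof replaces Fejér monotonicity by inequalities for filtered sequences. This idea is due to Zames and Falb [10] and was applied to algorithms by Lessard, Recht, and Packard [11]. The new point is to give each projection its own filter, matched to its step size, in such a way that the resulting inequalities can be averaged. Conditions of the last type in (4) occur in Cegielski's study of fixed points of compositions of demicontractions [12]. Step 6 below adapts an argument of Maingé [13].

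## 2. Preliminaries

Let $S_n:C\to C$ be nonexpansive and let $0<\lambda_n\le b<1$. Define

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kS_kU_{n,k+1}+(1-\lambda_k)I,\qquad W_n=U_{n,1},$$

and put $R_0=\lambda_1/(1-\lambda_1)$.

**Lemma 1** (see [14]). *If the $S_n$ have a common fixed point, then $Wx=\lim_nW_nx$ exists for all $x\in C$, and $F(W)=\bigcap_nF(S_n)$.*

For $p\in F(W)$ and $j>n$ we have $\|W_jx-W_nx\|\le\lambda_1\cdots\lambda_n\|U_{j,n+1}x-x\|\le 2b^n\|x-p\|$. Also, each $W_n$ is $\lambda_1$-averaged. Passing to the limit gives

$$\|W_nx-Wx\|\le2b^n\|x-p\|,\tag{5}$$

$$\|Wx-Wy\|^2\le\|x-y\|^2-R_0^{-1}\|(I-W)x-(I-W)y\|^2.\tag{6}$$

The bifunction is subject to the usual conditions, for all $x,y,z\in C$:

- (A₁) $\phi(x,x)=0$;
- (A₂) $\phi(x,y)+\phi(y,x)\le0$;
- (A₃) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- (A₄) $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2** (see [15]). *For $s>0$ and $x\in H$, exactly one point $y=V_sx\in C$ satisfies $\phi(y,u)+s^{-1}\langle u-y,y-x\rangle\ge0$ for all $u\in C$. The mapping $V_s$ is firmly nonexpansive, and $F(V_s)=\mathrm{EP}(\phi)$.*

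**Lemma 3** (see [16]). *If $S$ is nonexpansive on a closed convex set, $u_k\rightharpoonup u$, and $u_k-Su_k\to0$, then $Su=u$.*

In the rest of this section, sequences are indexed by $\mathbb Z$ and vanish for all sufficiently negative indices. Norms and inner products of sequences are taken termwise. For $0<\tau\le1$ put

$$(\nabla u)_k=u_{k+1}-u_k,\qquad L_\tau=I+\tau^{-1}\nabla,\qquad (E_\tau u)_k=\tau\sum_{j\ge0}(1-\tau)^ju_{k-1-j}.$$

These operators commute, and $E_\tau=L_\tau^{-1}$. For real sequences, write $X\succeq Y$ if $\sum_{k\le n}X_k\ge\sum_{k\le n}Y_k$ for every $n$. Since $\nabla\|u\|^2\succeq0$,

$$\|L_\tau u\|^2=\|u\|^2+\frac1\tau\nabla\|u\|^2+\frac{1-\tau}{\tau^2}\|\nabla u\|^2\succeq\|u\|^2+\frac{1-\tau}{\tau^2}\|\nabla u\|^2.\tag{7}$$

Call a kernel $(\pi_j)_{j\ge0}$ *admissible* if $\sum_j\pi_j=1$ and $\pi_1\le\pi_2\le\dots\le0$. Write $(\pi*u)_k=\sum_j\pi_ju_{k-j}$. The next lemma is a finite-horizon inequality of Zames–Falb type.

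**Lemma 4.**

1. *If $0<\sigma\le\tau\le1$, then $L_\sigma E_\tau$ is convolution with an admissible kernel. If also $\tau\le t\le1$, then $(L_tL_\sigma E_\tau u)_k=(\pi*u)_{k+1}$ for an admissible $\pi$.*
2. *Let $\pi,\pi'$ be admissible, let $\psi$ be convex with $\psi\ge\psi(0)=0$, and let $d_k\in\partial\psi(z_k)$ for all $k$. Then $\langle\pi*z,\pi'*d\rangle\succeq0$.*
3. *Let $\pi$ be admissible and let $Q$ be a quadratic form with $Q(u_i-u_j)\ge0$ for all $i,j$. Then $Q(\pi*u)\succeq Q(u)\ge0$.*

*Proof.* (1) With $\Lambda=\tau/\sigma\geq1$ we have $L_\sigma E_\tau=\Lambda I-(\Lambda-1)E_\tau$, whose kernel is admissible. The second kernel has sum $1$ and is given by

$$t\pi_0=\Lambda,\qquad t\pi_1=-(\Lambda-1)\tau-(1-t)\Lambda,\qquad t\pi_j=-(\Lambda-1)\tau(t-\tau)(1-\tau)^{j-2}\quad(j\ge2).$$

It is therefore admissible too.

(2) and (3). Consider an array $b_{ij}=X_i+Y_j-c_{ij}$ with $X_i,Y_j,c_{ij}\ge0$ and $c_{ii}=0$. For (2), take $b_{ij}=\langle z_i,d_j\rangle$, $X_i=\psi(z_i)$, and $Y_j=\psi^*(d_j)$, and use the Fenchel–Young inequality. For (3), take $\pi'=\pi$, $X_i=Y_i=Q(u_i)/2$, and $c_{ij}=Q(u_i-u_j)/2$, so that $b_{ij}$ is the polar form of $Q$ at $(u_i,u_j)$. Here $Q(u_i)\ge0$ because $u_j=0$ for very negative $j$.

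In both cases the following sums converge absolutely, and

$$\sum_{k\le n}\sum_{i,j\le k}\pi_{k-i}\pi'_{k-j}b_{ij}
=\sum_{i\le n}X_i\sum_{l=0}^{n-i}\pi_l+\sum_{j\le n}Y_j\sum_{l=0}^{n-j}\pi'_l-\sum_{i,j\le n}c_{ij}\sum_{k=\max(i,j)}^n\pi_{k-i}\pi'_{k-j}.$$

Every partial sum of an admissible kernel is at least $1$. If $\ell=i-j>0$, the last inner sum is at most

$$\pi_0\pi'_\ell+|\pi'_\ell|\sum_{l\ge1}|\pi_l|=\pi'_\ell\le0,$$

and the case $i<j$ is symmetric. Hence the whole expression is at least $\sum_{i\le n}b_{ii}\ge0$. ∎

The following estimate for one step is the main tool. Taking $\varphi$ to be the indicator function of $C$ gives a projected step.

**Lemma 5.** *Let $\varphi$ be proper, convex, and lower semicontinuous. Let $B$ be $l$-inverse strongly monotone with $-B0\in\partial\varphi(0)$. Let $\mu>0$, $c=\mu/(2l)$, and $z_k=\operatorname{prox}_{\mu\varphi}(y_k-\mu By_k)$. Then*

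$$\|z_k\|^2\le\|y_k\|^2+(c-1)\|y_k-z_k\|^2.\tag{8}$$

*Suppose moreover that $\tau$ and $\tau/c$ lie in $[\sigma,1]$, where $\sigma>0$. Write $\tilde u=L_\sigma E_\tau u$, $v=\tau^{-1}\nabla\tilde y$, and $\xi=\tilde z-\tilde y-cv$. Then*

$$2\langle\tilde y,\tilde y-\tilde z\rangle\succeq c\|v\|^2+2\langle\xi,v\rangle+(2-c)\|\xi\|^2.\tag{9}$$

*Proof.* Put $g_k=\mu(By_k-B0)$, $d=y-g-z$, and $\psi=\mu(\varphi-\varphi(0)+\langle B0,\cdot\rangle)$. Then $\psi\ge\psi(0)=0$ and $d_k\in\partial\psi(z_k)$. The form $2\langle y,g\rangle-\|g\|^2/c$ is nonnegative on differences of the pairs $(y_k,g_k)$. Since $\langle d_k,z_k\rangle\ge0$,

$$2\langle y_k-z_k,z_k\rangle\ge2\langle g_k,z_k\rangle\ge\|g_k\|^2/c-2\langle g_k,y_k-z_k\rangle\ge-c\|y_k-z_k\|^2,$$

which is (8).

Let $\hat z=L_\sigma E_{\tau/c}z$. Lemma 4 gives

$$2\langle\hat z,\tilde y-\tilde g-\tilde z\rangle\succeq0,\qquad 2\langle\tilde y,\tilde g\rangle-\|\tilde g\|^2/c\succeq0.$$

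Add these and use $2\langle\tilde y-\hat z,\tilde g\rangle-\|\tilde g\|^2/c\le c\|\tilde y-\hat z\|^2$ to obtain

$$\begin{aligned}
0&\preceq2\langle\hat z,\tilde y-\tilde z\rangle+c\|\tilde y-\hat z\|^2\\
&=2\langle\tilde y,\tilde y-\tilde z\rangle-\frac1c\|\tilde y-\tilde z\|^2+\frac1c\|c(\tilde y-\hat z)-(\tilde y-\tilde z)\|^2 .
\end{aligned}$$

With $\omega=E_{\tau/c}\tilde z$ we have $\tilde z=\omega+c\tau^{-1}\nabla\omega$ and $\hat z=\omega+\tau^{-1}\nabla\omega$. The vector in the last norm is therefore $(c-1)(\tilde y-\omega)$. Since $L_{\tau/c}(\tilde y-\omega)=-\xi$, inequality (7) gives $\|\tilde y-\omega\|^2\preceq\|\xi\|^2$. Thus

$$2\langle\tilde y,\tilde y-\tilde z\rangle\succeq\frac1c\|\xi+cv\|^2-\frac{(c-1)^2}{c}\|\xi\|^2,$$

and expanding the right side yields (9). ∎

## 3. The Main Results

We treat two versions of (1) together.

- In the version with $\chi=1$, the scheme is (1) itself, and we put $V=V_s$.
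- In the version with $\chi=0$, the first line of (1) is replaced by $y_n=x_n$. Here $V=I$, the $B_m$ are defined on all of $H$, and $\mathrm{EP}(\phi)$ is omitted from the solution set.

With $a_m$ and $a$ as in (2), define

$$R=R_0+\chi,\qquad\kappa=a-R(a-1),$$

$$\mathcal Q(\xi)=\sum_{m=1}^r\eta_m(2-a_m)\xi_m^2+\Big(\frac1R-1\Big)\bar\xi^{\,2},\qquad\text{where }\ \bar\xi=\sum_{m=1}^r\eta_m\xi_m,\quad \xi\in\mathbb R^r .$$

**Theorem 6.** *Let $\phi$ satisfy (A₁)–(A₄), let $B_m$ be $l_m$-inverse strongly monotone, and let $S_n$, $\lambda_n$ be as in Section 2. Assume that*

$$\mathcal F=\mathrm{EP}(\phi)\cap\bigcap_{m=1}^r\mathrm{VI}(C,B_m)\cap\bigcap_{n=1}^\infty F(S_n)\ne\emptyset .$$

*Let $A$ be bounded and linear with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, let $f:H\to H$ be an $h$-contraction with $0<h<1$, and let $0<\gamma<\bar\gamma/h$. Let $s,\mu_m,\eta_m>0$, $\sum_m\eta_m=1$, $\beta\in(0,1)$, and $\alpha_n\in(0,1]$. Suppose that:*

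- (C₁) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (C₂) $a\ge1$, *and* $a_m\ge(1-\beta)\kappa$ *for all* $m$;
- (C₃) $a<1+\dfrac{\beta}{1-\beta+\beta R}$;
- (C₄) $\mathcal Q$ *is positive definite.*

*Then, for every $x_1\in H$, the sequence $\{x_n\}$ converges strongly to the unique point $q=P_{\mathcal F}(\gamma f+I-A)q$. If $\mu_m\ge2l_m$ for all $m$, then (C₂) follows from (C₃).*

*Proof.* Put $t=1-\beta$ and $\tau=t\kappa$. Condition (C₃) is equivalent to $a-1<\beta\kappa$. If also $a\ge1$, then $\kappa>0$ and

$$0<\tau<\kappa-(a-1)\le1,$$

which proves the last assertion. If $\chi=1$, then $R>1$, so $\kappa\le1$ and $\tau\le t$.

The set $\mathcal F$ is closed and convex, and $A-\gamma f$ is Lipschitz and strongly monotone. Hence $q$ exists and is unique, and $u^*=\gamma f(q)-Aq$ satisfies $\langle u^*,u-q\rangle\le0$ for all $u\in\mathcal F$.

For any sequence $\{x_k\}$ write

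$$y_k=Vx_k,\qquad z_k^m=P_C(I-\mu_mB_m)y_k,\qquad\rho_k=\sum_m\eta_mz_k^m,\qquad w_k=W\rho_k,$$

$$\Gamma_k=\|x_k-y_k\|^2+\sum_m\|y_k-z_k^m\|^2+\|\rho_k-w_k\|^2 .$$

Below, $K$ and $\delta$ denote positive constants that may change from line to line and do not depend on the indices. Note that $\|w_k-x_k\|^2\le K\Gamma_k$.

Steps 1–3 establish the following claim. There are $K_1,K_2>0$ such that, whenever $p\in\mathcal F$ and

$$x_{k+1}=\beta x_k+t(w_k+e_k)\qquad(k\ge N)\tag{10}$$

with arbitrary $e_k\in H$, we have for all $n\ge N$

$$\|x_{n+1}-p\|^2+\sum_{k=N}^n\Gamma_k\le K_1\|x_N-p\|^2+\sum_{k=N}^n\big(K_2\langle e_k,x_k-p\rangle+K_1\|e_k\|^2\big).\tag{11}$$

To prove it, move the origin to $p$. Put $x_k=0$ for $k<N$, $e_{N-1}=x_N/t$, and $e_k=0$ for $k<N-1$. Then $L_tx=w+e$ on $\mathbb Z$, and Section 2 applies.

*Step 1. We average the projected steps.* Let $\sigma=\min_m\tau/a_m$. Since $a\ge1$, we have $\sigma\le\tau$, and (C₂) gives $\tau/a_m\le1$. Put

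$$G=L_\sigma E_\tau,\qquad\tilde u=Gu,\qquad v=\tau^{-1}\nabla\tilde y,\qquad\xi^m=\tilde z^m-\tilde y-a_mv,\qquad\bar\xi=\sum_m\eta_m\xi^m .$$

Then $\tilde\rho=\tilde y+\bar\xi+av$. Averaging (9) over $m$ gives

$$2\langle\tilde y,\tilde y-\tilde\rho\rangle\succeq a\|v\|^2+2\langle\bar\xi,v\rangle+\sum_m\eta_m(2-a_m)\|\xi^m\|^2.\tag{12}$$

*Step 2. We add the contributions of $W$ and $V$.* By (6) and Lemma 4,

$$\|\tilde\rho\|^2\succeq\|\tilde w\|^2+R_0^{-1}\|\tilde\rho-\tilde w\|^2 .$$

If $\chi=1$, then $\sigma\le\tau\le t$. Firm nonexpansiveness of $V$ and Lemma 4, applied to $L_tG$, give

$$\|L_t\tilde x\|^2\succeq\|L_t\tilde y\|^2+\|L_t\tilde x-L_t\tilde y\|^2 .$$

If $\chi=0$, this holds trivially, with the last term zero. We have $L_t\tilde x=\tilde w+\tilde e$ and $L_t\tilde y=\tilde y+\kappa v$. Put

$$U=\tilde\rho-L_t\tilde y=\bar\xi+R(a-1)v .$$

Then $(\tilde\rho-\tilde w)+(L_t\tilde x-L_t\tilde y)=U+\tilde e$. Adding the two inequalities, and using the Cauchy–Schwarz inequality and (7), we get

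$$\|\tilde\rho\|^2+2\langle\tilde e,\tilde w\rangle+\|\tilde e\|^2\succeq\|\tilde y\|^2+\beta\kappa^2\|v\|^2+R^{-1}\|U+\tilde e\|^2.\tag{13}$$

Now add (12) and (13), and note that

$$\|\tilde\rho\|^2-\|\tilde y\|^2+2\langle\tilde y,\tilde y-\tilde\rho\rangle=\|\bar\xi+av\|^2 .$$

The coefficient of $\langle\bar\xi,v\rangle$ is $2+2(a-1)-2a=0$. The coefficient of $\|v\|^2$ is $a+\beta\kappa^2+R(a-1)^2-a^2=\kappa(\beta\kappa-a+1)$. Therefore

$$2\langle\tilde e,\tilde w\rangle+\|\tilde e\|^2-\frac2R\langle U,\tilde e\rangle\succeq\kappa(\beta\kappa-a+1)\|v\|^2+\mathcal Q(\xi^1,\dots,\xi^r),$$

where $\mathcal Q$ is extended to $H^r$ by replacing squares with squared norms.

By (C₃) and (C₄), the right side is at least $\delta(\|v\|^2+\sum_m\|\xi^m\|^2)$. Young's inequality absorbs the term containing $U$. Finally, Lemma 4(3) gives $\|y-z^m\|^2\preceq\|\tilde y-\tilde z^m\|^2=\|\xi^m+a_mv\|^2$. Hence

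$$\delta\sum_m\|y-z^m\|^2\preceq2\langle\tilde e,\tilde w\rangle+K\|\tilde e\|^2.\tag{14}$$

*Step 3. We remove the filter.* Fix $n\ge N$, write $|u|^2=\sum_{k\le n}\|u_k\|^2$, and put

$$\Omega^2=\|x_{n+1}\|^2+\sum_{k\le n}\Gamma_k,\qquad\Pi=\sum_{k\le n}\langle e_k,x_k\rangle,\qquad\Delta=|e|(\Omega+|e|).$$

We have $|w-x|\le K\Omega$, $|\nabla x|\le K(\Omega+|e|)$, and $|Gu|\le K|u|$. Moreover, $G=I+c_0\nabla E_\tau$ with $c_0=1/\sigma-1/\tau$. Consequently

$$|\tilde w-x|=|G(w-x)+c_0E_\tau\nabla x|\le K(\Omega+|e|).$$

The sequence $u=E_\tau e$ satisfies $\sum_{k\le n+1}\|u_k\|^2\le|e|^2$. Summation by parts now gives

$$\sum_{k\le n}\langle\tilde e_k,\tilde w_k\rangle-\Pi=\sum_{k\le n}\langle\tilde e_k,\tilde w_k-x_k\rangle+c_0\langle u_{n+1},x_{n+1}\rangle-c_0\sum_{k\le n}\langle u_{k+1},(\nabla x)_k\rangle\le K\Delta .$$

With (14), this yields

$$\delta\sum_m|y-z^m|^2\le2\Pi+K\Delta.\tag{15}$$

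On the other hand, (6), (8), the properties of $V$, and convexity of $\|\cdot\|^2$ imply

$$\|x_{k+1}\|^2\le\|x_k\|^2-\delta\Gamma_k+K\sum_m\|y_k-z_k^m\|^2+2t\langle e_k,w_k\rangle+t\|e_k\|^2.\tag{16}$$

Sum (16) over $k\le n$, use $\sum_{k\le n}\langle e_k,w_k\rangle\le\Pi+K\Delta$, and insert (15). We obtain $\Omega^2\le K'\Pi+K\Delta$ with a constant $K'>0$. Young's inequality then gives $\Omega^2\le2K'\Pi+K|e|^2$. Since $x_{N-1}=0$ and $e_{N-1}=x_N/t$, this is (11).

*Step 4. We apply (11) to the scheme.* Return to the original coordinates, take $p=q$, and put $d_k=\|x_k-q\|$. The scheme has the form (10) with

$$te_k=\alpha_k(\gamma f(x_k)-Aw_k)+(tI-\alpha_kA)(W_k\rho_k-w_k).$$

By Lipschitz continuity, $\|\rho_k-q\|+\|w_k-q\|\le Kd_k$. Hence (5) gives

$$t\langle e_k,x_k-q\rangle\le\alpha_k\big(\langle u^*,x_k-q\rangle-(\bar\gamma-\gamma h)d_k^2+K\sqrt{\Gamma_k}\,d_k\big)+Kb^kd_k^2,$$

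$$\|e_k\|^2\le K\alpha_k^2(1+d_k^2)+Kb^kd_k^2 .$$

Use $K\alpha_k\sqrt{\Gamma_k}\,d_k\le\Gamma_k/2+K^2\alpha_k^2d_k^2/2$ and $\alpha_k\to0$. There are then $c_1,c_2,K_3>0$ and $N_0$ such that, for $n\ge N\ge N_0$,

$$d_{n+1}^2\le K_1d_N^2+\sum_{k=N}^n\alpha_k(\theta_k-c_2d_k^2)+K_3\sum_{k=N}^nb^kd_k^2,\tag{17}$$

where

$$\theta_k=c_1\langle u^*,x_k-q\rangle+K_3\alpha_k-\frac{\Gamma_k}{2\alpha_k}.$$

*Step 5. The sequence is bounded.* Enlarge $N_0$ so that $K_3\sum_{k\ge N_0}b^k\le1/2$. Choose $D\ge d_{N_0}$ such that $c_1\|u^*\|d+K_3\le c_2d^2$ for all $d>D$. Given $n\ge N_0$, apply (17) with the last $N\in[N_0,n]$ for which $d_N\le D$. This gives

$$d_{n+1}^2\le K_1D^2+c_1\|u^*\|D+K_3+\tfrac12\max_{N_0\le k\le n}d_k^2,$$

and boundedness follows by induction.

*Step 6. We show that $\limsup_k\theta_k\le0$.* Otherwise $\theta_k\ge\varepsilon>0$ along a subsequence. There $\Gamma_k\le K\alpha_k\to0$, and we may assume that $x_k\rightharpoonup\bar x$. Then $y_k$, $z_k^m$, and $\rho_k$ also converge weakly to $\bar x$, so $\bar x\in C$. Lemma 3 gives $\bar x\in F(V)\cap F(W)$.

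For $u\in C$, monotonicity of $B_m$ and the projection inequality give

$$\mu_m\langle B_mu,u-y_k\rangle\ge\langle y_k-z_k^m,u-z_k^m\rangle+\mu_m\langle B_my_k,z_k^m-y_k\rangle\to0 .$$

Thus $\langle B_mu,u-\bar x\rangle\ge0$ for all $u\in C$. Letting $u$ tend to $\bar x$ along segments shows that $\bar x\in\mathrm{VI}(C,B_m)$. Hence $\bar x\in\mathcal F$, and $\varepsilon\le c_1\langle u^*,\bar x-q\rangle\le0$, a contradiction.

*Step 7. We conclude that $x_n\to q$.* Let $\varepsilon>0$. By Steps 5 and 6, for all sufficiently large $N$ and all $n\ge N$, (17) gives

$$d_{n+1}^2\le K_1d_N^2+\varepsilon+c_2\sum_{k=N}^n\alpha_k\Big(\frac\varepsilon2-d_k^2\Big).$$

Since $\sum_k\alpha_k=\infty$, we must have $d_k^2\le\varepsilon$ infinitely often. For large $n$, choose the last such index $N\le n$. Then $d_{n+1}^2\le(K_1+1+c_2)\varepsilon$. Hence $d_n\to0$. ∎

Neither (C₃) nor (C₄) can be weakened beyond its boundary.

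**Theorem 7.** *Fix $\chi$ and the numerical parameters $r,s,\beta,\eta_m,l_m,\mu_m,\lambda_n,\alpha_n$, with $\alpha_n\to0$. Condition (C₂) is not assumed.*

1. *If $a>1+\beta/(1-\beta+\beta R)$, there is a linear problem with $C=H=\mathbb R^2$ and $\mathcal F=\{0\}$ for which $\|x_n\|\to\infty$ whenever $x_1\ne0$.*
2. *If $r\ge2$ and $\mathcal Q$ takes a negative value, there is a problem in $\mathbb R^{r+2}$ with $0\in\mathcal F$ for which the scheme has a constant orbit outside $\mathcal F$. Here $C$ is a polyhedral cone and each $B_m$ is the gradient of a convex quadratic function.*

*For $r=1$, a negative value of $\mathcal Q$ implies the hypothesis of (1).*

*Proof.* In both examples take $A=I$, $\gamma=1$, and $S_n=I$ for $n\ge2$. Then $W_n=W=(1-\lambda_1)I+\lambda_1S_1$ for all $n$. Put $t=1-\beta$, and let $\varepsilon>0$ be small.

(1) Identify $\mathbb R^2$ with $\mathbb C$ and put $M=R+1/\beta$. The hypothesis says that $M(a-1)/a>1$. Take $f=0$ and

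$$\phi(u,v)=\frac1s\langle i\varepsilon u,v-u\rangle,\qquad B_mu=\frac{1-e^{iM\varepsilon/a}}{2l_m}u,\qquad S_1u=e^{-iR_0\varepsilon/\lambda_1}u .$$

Each $B_m$ is invertible, and it is $l_m$-inverse strongly monotone because $I-2l_mB_m$ is an isometry. Thus $\mathcal F=\{0\}$. The mapping $x_n\mapsto W\rho_n$ is multiplication by

$$\zeta=\frac{(1-\lambda_1+\lambda_1e^{-iR_0\varepsilon/\lambda_1})(1-a+ae^{iM\varepsilon/a})}{1+i\chi\varepsilon}.$$

Taylor expansion gives

$$\zeta=1+\frac{i\varepsilon}{\beta}+O(\varepsilon^2),\qquad|\zeta|^2=1+\Big(\frac{a-1}aM^2-R\Big)\varepsilon^2+O(\varepsilon^4).$$

Consequently

$$|\beta+t\zeta|^2=1+t\big(|\zeta|^2-1-\beta|\zeta-1|^2\big)=1+tM\Big(\frac{a-1}aM-1\Big)\varepsilon^2+O(\varepsilon^3)>1 .$$

The scheme reads $x_{n+1}=(\beta+(t-\alpha_n)\zeta)x_n$. No factor vanishes, since $\zeta$ is not real and $\beta>0$. The moduli of the factors tend to a number greater than $1$, so $\|x_n\|\to\infty$.

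(2) Choose $\xi\in\mathbb R^r$ and $\delta$ with $0<\delta<-\mathcal Q(\xi)$. Put

$$2c_m=-(2-a_m)\xi_m^2-\delta,\qquad\bar c=\sum_m\eta_mc_m .$$

Let $\mathbf e_m$ be the standard basis of $\mathbb R^r$ and let $\eta=(\eta_1,\dots,\eta_r)$. In $\mathbb R\times\mathbb R\times\mathbb R^r$ define

$$y=(1,0,0),\qquad x=(1,\chi\varepsilon\bar\xi/R,0),\qquad z^m=\big(1+\varepsilon^2c_m,\ \varepsilon\xi_m,\ \varepsilon^2(\mathbf e_m-\eta)\big),$$

$$\rho=\sum_m\eta_mz^m=(1+\varepsilon^2\bar c,\ \varepsilon\bar\xi,\ 0),\qquad o=\rho+\frac{x-\rho}{\lambda_1}.$$

Let $C$ be the convex cone generated by $y,o,z^1,\dots,z^r$.

*The equilibrium step.* If $\chi=0$, then $x=y$. If $\chi=1$, then $x-y\perp y$, so there is a skew matrix $J$ with $Jy=x-y$. Take $\phi(u,v)=s^{-1}\langle Ju,v-u\rangle$. Then $V_sx=y$ and $0\in\mathrm{EP}(\phi)$.

*The W-mapping.* We have

$$\lambda_1(\|\rho\|^2-\|o\|^2)=\|\rho\|^2-\|x\|^2-R_0^{-1}\|\rho-x\|^2=(-\mathcal Q(\xi)-\delta)\varepsilon^2+O(\varepsilon^4)>0 .$$

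Thus $S_1u=P_C(\langle u,\rho\rangle o/\|\rho\|^2)$ is nonexpansive, fixes $0$, and maps $\rho$ to $o$. Hence $W\rho=x$.

*The projected steps.* Put $n_m=z^m/\|z^m\|$ and define $\varsigma_m$ by

$$a_m\varsigma_m=\|z^m\|+(a_m-1)\langle y,n_m\rangle=a_m-\tfrac12\delta\varepsilon^2+O(\varepsilon^4).$$

Then $0<\varsigma_m<1$. Let $N_m$ be $\varsigma_m$ times the orthogonal reflection that maps $y$ to $n_m$. For $u=(u_0,u_1,u')$, define $b_m$ by

$$\langle b_m,u\rangle=\frac{\varepsilon^2(1-\eta_m)}{1+\varepsilon^2c_m}\,u_0-u'_m .$$

This functional vanishes at $z^m$. Since $r\ge2$, it is positive at every other generator of $C$. For a large constant $\Lambda$ put

$$B_mu=\frac{u-N_mu}{2l_m}+\frac\Lambda{\mu_m}b_m .$$

The matrix $N_m$ is symmetric with norm less than $1$. So $B_m$ is $l_m$-inverse strongly monotone and is the gradient of a convex quadratic function. Also $0\in\mathrm{VI}(C,B_m)$.

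The vector

$$y-\mu_mB_my-z^m=(1-a_m)y+a_m\varsigma_mn_m-z^m-\Lambda b_m$$

is orthogonal to $z^m$, by the choice of $\varsigma_m$. For large $\Lambda$, its inner product with every other generator is negative. Hence $P_C(y-\mu_mB_my)=z^m$.

It follows that $0\in\mathcal F$, and that $x_n=x$ for all $n$ if we take $f\equiv x$ and $x_1=x$. But $x\notin\mathcal F$, since otherwise $z^1=y$, which is false.

Finally, for $r=1$, a negative value of $\mathcal Q$ means that $a>1+1/R$, and $1/R>\beta/(1-\beta+\beta R)$. ∎

For $\chi=1$ we have $1/R-1=-\lambda_1$, and the two theorems take an explicit form.

**Corollary 8.** *Consider scheme (1) with data as in Theorem 6, and assume (C₁). Let $a\ge1$ and $a_m\ge1-\beta$ for all $m$. If (4) holds, then $x_n\to q$ strongly. If instead*

$$a>a^*,\qquad\text{or}\qquad\max_ma_m\ge2,\qquad\text{or}\qquad \max_ma_m<2\ \text{ and }\ \sum_m\frac{\eta_m}{2-a_m}>\frac1{\lambda_1},$$

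*then convergence to $q$ fails on some finite-dimensional problem with $\mathcal F\ne\emptyset$.*

*Proof.* Here $\kappa\le1$, so (C₂) holds, and (C₃) reads $a<a^*$. Moreover,

$$\mathcal Q(\xi)=\sum_m\eta_m(2-a_m)\xi_m^2-\lambda_1\bar\xi^{\,2}.$$

If some $a_m\ge2$, then $\mathcal Q(\mathbf e_m)<0$. Otherwise, by the Cauchy–Schwarz inequality, the best constant $K$ in $\bar\xi^{\,2}\le K\sum_m\eta_m(2-a_m)\xi_m^2$ is $\sum_m\eta_m/(2-a_m)$. Now apply Theorems 6 and 7. ∎

For example, let $\beta=\lambda_1=1/2$ and $\eta=(0.1,0.9)$, so that $a^*=4/3$ and $1/\lambda_1=2$.

| $(a_1,a_2)$ | $a$ | $\sum_m\eta_m/(2-a_m)$ | Conclusion |
|---|---|---|---|
| $(1.9,\ 1)$ | $1.09$ | $1.9$ | converges, although (3) fails |
| $(1.95,\ 1)$ | $1.095$ | $2.9$ | may have a false fixed point |
| $(1.4,\ 1.4)$ | $1.4$ | $5/3$ | may diverge |

The last two rows show that neither mean condition in (4) implies the other. Steps too short to satisfy (C₂) can be handled by decreasing $l_m$. This gives a sufficient condition, which we do not claim to be sharp.

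Removing the equilibrium step, the W-mapping, and the viscosity term leaves a parallel forward–backward method.

**Corollary 9.** *Let $\varphi_m$ be proper, convex, and lower semicontinuous, and let $B_m:H\to H$ be $l_m$-inverse strongly monotone. Suppose that the set $Z$ of common zeros of the operators $\partial\varphi_m+B_m$ is nonempty. Let $\beta\in(0,1)$, let $\mu_m,\eta_m>0$ with $\sum_m\eta_m=1$, and put $a_m=\max\{1,\mu_m/(2l_m)\}$. Assume that*

$$(1-\beta)\sum_m\eta_ma_m<1,\qquad\sum_m\eta_m(2-a_m)\xi_m^2>0\quad\text{for all }\xi\ne0\text{ with }\bar\xi=0.\tag{18}$$

*Then, for every $x_1\in H$, the sequence*

$$x_{n+1}=\beta x_n+(1-\beta)\sum_{m=1}^r\eta_m\operatorname{prox}_{\mu_m\varphi_m}(x_n-\mu_mB_mx_n)$$

*converges weakly to a point of $Z$. When all $\mu_m\ge2l_m$, this conclusion fails on some problem if the first inequality in (18) is false, or if the quadratic form in (18) is negative at some $\xi$ with $\bar\xi=0$.*

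*Proof.* Decrease $l_m$ if necessary, so that $a_m=\mu_m/(2l_m)$. Take $V=W=I$ and $\chi=0$. Then (6) holds for every $R=R_0>0$. For small $R$, the first inequality of (18) gives (C₃), and hence (C₂). The second gives (C₄), because a form that is positive definite on the hyperplane $\bar\xi=0$ becomes positive definite after adding a large multiple of $\bar\xi^{\,2}$.

Steps 1–3 use the projections only through Lemma 5. So (11) and (16) hold with proximal steps $z_k^m$ and $e_k=0$. Therefore $\sum_k\Gamma_k<\infty$, and $\|x_k-p\|$ converges for each $p\in Z$. Furthermore,

$$\mu_m^{-1}(x_k-z_k^m)-B_mx_k+B_mz_k^m\in(\partial\varphi_m+B_m)z_k^m,$$

and the left side tends strongly to $0$. By maximal monotonicity, every weak cluster point of $\{x_k\}$ lies in $Z$. Opial's lemma [16] gives weak convergence.

If $(1-\beta)a\ge1$, take $\varphi_m=0$ and $B_m=I/l_m$. Then $x_{n+1}=(1-2(1-\beta)a)x_n$, which does not converge for $x_1\ne0$.

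If the form is negative at some $\xi$ with $\bar\xi=0$, repeat the construction of the projected steps in Theorem 7(2), with $\delta=-\sum_m\eta_m(2-a_m)\xi_m^2$ and with $C$ generated by $z^1,\dots,z^r$. Then $\rho=y$, so $y$ is a stationary point outside $Z$. ∎

The second condition in (18) holds if all $a_m<2$. It also holds if $a_1>2$, all other $a_m<2$, and $\sum_m\eta_m/(2-a_m)<0$. For $r=1$ it is vacuous, and the condition is simply $(1-\beta)\mu<2l$, with no separate bound on $\mu$. This is a discrete-time counterpart of the question in [9]. For $r\ge2$, by contrast, two steps longer than $4l_m$ can produce a false fixed point whatever the damping.
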